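\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Hardness of saving one term on Carath\'eodory's bound\\ over correlation polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every matrix in the correlation cone of order $n$ is a non-negative combination of at most $N=n(n+1)/2$ boolean rank-one matrices, and an interior matrix needs at least $n$ of them. For every fixed $\varepsilon>0$, we prove that it is \textbf{NP}-hard to distinguish interior matrices, encoded in binary, that need at most $n+n^\varepsilon$ terms from those that need all $N$. This holds even if a decomposition is part of the input. Consequently, the elementary approximation factor $(n+1)/2$ for the minimum number of terms cannot be improved to $n/2-n^\varepsilon$ unless $\mathbf{P}=\mathbf{NP}$. We also prove this consequence for polynomially bounded integer entries, and transfer the main gap to the correlation polytope and to the cut polytope and cone.
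\end{abstract}

\section{Introduction}
For a vector $w$ let $X(w)=ww^\top$. The \emph{correlation cone} $\cC(n)$ is the conic hull of the \emph{generators} $X(w)$, $w\in\{0,1\}^n$, and the \emph{correlation polytope} $\mathsf{COR}(n)$ is their convex hull. A \emph{decomposition} of $\Gamma\in\cC(n)$ is an expression
\[
\Gamma=\sum_{w\in D}p_wX(w),\qquad D\subseteq\{0,1\}^n,\quad p_w>0.
\]
The \emph{rank} $\rk(\Gamma)$ is the least possible size of its \emph{support} $D$. We call the usual matrix rank the \emph{linear rank}.

Caprara, Furini, Gentile, Liberti and Lodi \cite{source} study the hardness of computing $\rk(\Gamma)$ under the promise that $\Gamma\in\cC(n)$. They note the Carath\'eodory bound $\rk(\Gamma)\le N=n(n+1)/2$, and suggest $\ell_1$ minimization as a proxy for the rank. This raises two questions.
\begin{enumerate}
\item If a very short decomposition exists, can one efficiently find a decomposition with fewer than $N$ terms?
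\item Within what factor can the rank be approximated in polynomial time?
\end{enumerate}
An interior point of $\cC(n)$ is positive definite, so its rank lies between $n$ and $N$. Our main result is that values near the bottom of this range are hard to tell from the very top.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. Given an integer matrix $\Gamma$ in the interior of $\cC(n)$, encoded in binary, and a decomposition of $\Gamma$, it is \textbf{NP}-hard under Karp reductions to distinguish between
\[
\rk(\Gamma)\le n+n^\varepsilon\qquad\text{and}\qquad \rk(\Gamma)=\frac{n(n+1)}{2}.
\]
\end{theorem}

Unless $\mathbf{P}=\mathbf{NP}$, the answer to the first question is therefore no, and the answer to the second lies between $n/2-n^\varepsilon$ and $(n+1)/2$. The proof does not use the PCP theorem.

The reduction splits the coordinates into a long part $x$ and a short part $z$. The short part encodes a formula $\varphi$. It restricts the number of ones in $x$ so that $x$ is zero, a singleton, a pair or all ones, and it also permits half-full vectors $x$ when $\varphi$ is satisfiable. The encoding is designed so that the contribution of the half-full vectors to $\Gamma$ can be written down without knowing a satisfying assignment. A few of these vectors then do work that otherwise takes quadratically many generators.

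Sect.~\ref{s:lit} discusses earlier work, and Sect.~\ref{s:prelim} collects elementary bounds. Sect.~\ref{s:hard} proves Thm.~\ref{thm:main} and its corollaries. Sect.~\ref{s:related} treats matrices with small entries, and Sect.~\ref{s:concl} states what remains open.

\section{Literature review}\label{s:lit}

\subsection{Membership and relaxed rank}
Membership in $\mathsf{COR}(n)$ is \textbf{NP}-hard by Pitowsky \cite{pitowsky}. Karp reductions for membership in $\cC(n)$, and for minimizing $\sum_wp_w$ (the relaxed rank), appear in \cite{source}. The relaxed rank is closely related to Boole's problem on the probability of a union, whose hardness on feasible inputs is proved in \cite{kaski}. These results do not bound the number of terms in a decomposition.

\subsection{Rank}
The closest earlier statement is the \textbf{NP}-hardness of the exact rank problem in \cite[\S4.2]{source}. Our proof is independent of the reduction given there, which needs a repair as written. It maps the YES instance with triples $123,456,789,147$ to a matrix whose principal minor on $\{1,2,4\}$ is $-1$, and which is thus outside the cone. Thm.~\ref{thm:main} confirms the statement itself.

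The rank problem is also studied, from the parameterized viewpoint, as exact weighted clique decomposition \cite{cooley,jain}. Strong inapproximability is known for sparse solutions of general linear systems \cite{amaldi}, and for the least linear rank in a matrix subspace over a finite field \cite{grt}. In those problems the reduction chooses the linear system, while here it chooses only the right-hand side. We know of no published inapproximability factor growing with $n$ for the rank in $\cC(n)$.

\subsection{Techniques}
We use two standard tools for cut polyhedra \cite{dl}: switching, and the hypermetric inequality $b(b-1)\ge0$ for an integer-valued form $b$. Forcing many terms by working in a face with few generators is also the method used in \cite{bsu} to construct matrices of high completely positive rank. Lemma~\ref{lem:perturb} is the classical lexicographic perturbation \cite{charnes}. Hiding a computation from its low-order marginals is an idea from cryptography, see e.g.~\cite{isw}. Lemma~\ref{lem:code} is in that spirit, but uses a different construction.

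\section{Some elementary bounds on the rank}\label{s:prelim}
We write $u\circ v=uv^\top+vu^\top$. For subspaces $V,V'$ we let $V\circ V'$ be the span of the products $u\circ v$ with $u\in V$, $v\in V'$, and $\Sym(V)=V\circ V$. The largest absolute entry of a vector or matrix is $\|\cdot\|$, and $e_i$ is a unit vector. The generators $X(e_i)$ and $X(e_i+e_j)$, $i<j$, form a basis of the symmetric matrices.

\begin{proposition}\label{prop:easy}
If $\Gamma\in\cC(n)$ has linear rank $\rho$, then $\rho\le\rk(\Gamma)\le\rho(\rho+1)/2$.
\end{proposition}
\begin{proof}
The first inequality is subadditivity of the linear rank. Every vector in the support of a decomposition is orthogonal to $\ker\Gamma$, so the generators used lie in a space of dimension $\rho(\rho+1)/2$. By Carath\'eodory's theorem, those of a shortest decomposition are linearly independent.
\end{proof}

The next lemma forces prescribed matrices into the span of a decomposition.

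\begin{lemma}\label{lem:perturb}
Let $\beta$ be a positive integer, $B=N!\,\beta$ and $\theta=1/(B+2)$, so that $B\sum_{j\ge1}\theta^j<1$. Let $H_0,\dots,H_r$ be integer symmetric $n\times n$ matrices with $\|H_j\|\le\beta$, and put $\Gamma_t=\sum_{j=0}^t\theta^jH_j$.
\begin{enumerate}[(i)]
\item If $H_j$ is in the span of some generators, it is a combination of them with coefficients in $[-B,B]$.
\item Suppose that $\Gamma_r$ has a decomposition with support $D$ and linearly independent generators. Then each $\Gamma_t$ has a decomposition with support $D_t\subseteq D$, and $H_0,\dots,H_t$ lie in the span of its generators.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a maximal independent subset of the generators in question, and extend it to a basis consisting of generators. By Cramer's rule, the coordinates of all the $H_j$ in this basis are integers in $[-B,B]$ divided by a common positive integer $\delta$. This gives (i).

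A coordinate of $\Gamma_t$ has the form $\delta^{-1}\sum_{j\le t}a_j\theta^j$ with integers $|a_j|\le B$. It has the sign of the first nonzero $a_j$, and vanishes only if $a_0=\dots=a_t=0$. The coordinates of $\Gamma_r$ are non-negative and vanish outside $D$, so the same holds for $\Gamma_t$. Wherever a coordinate of $\Gamma_t$ vanishes, so does that of each of $H_0,\dots,H_t$. This gives (ii).
\end{proof}

\section{New inapproximability results}\label{s:hard}
Throughout, $\varphi$ is a 3-CNF formula with $|\varphi|$ clauses, $h\ge3$ is an integer, and $m=2^h$. A quantity is \emph{small} if it is bounded by a fixed polynomial in $|\varphi|+h$. In the end $m$ will be much larger than all the small quantities.

\subsection{Encoding the formula}
Let $(Y_0,y_1)$ be either $(\{0,1,m\},m/2)$ or $(\{0,m\},1)$. The second choice is used only in Sect.~\ref{s:related}. Put $Y=Y_0\cup\{y_1\}$ if $\varphi$ is satisfiable, and $Y=Y_0$ otherwise. We construct a linear system whose boolean solutions represent the values in $Y$ in many ways, the value $2$ in one way, and no other value.

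\begin{lemma}\label{lem:code}
In small time one can compute a rational subspace $Z\subseteq\R^k$ with $k$ small, a linear form $\ell$ on $Z$, and a basis $\cB\subseteq\{0,\pm1\}^k$ of $U=\ker\ell$, such that the sets $Z_y=\{z\in Z\cap\{0,1\}^k\mid\ell(z)=y\}$ satisfy the following.
\begin{enumerate}[(a)]
\item $Z_y$ is empty for $y\notin Y\cup\{2\}$, and $Z_2$ is a single point $z^*$.
\item For $y\in Y$ and $u\in\cB$ there is $z$ with $z,z+u\in Z_y$.
\item The coordinates of any $u\in U$ in the basis $\cB$ are bounded by a small multiple of $\|u\|$.
\item There is a small set $\cA_0\subseteq Z_0$ such that every $S\in\Sym(U)$ with zero diagonal is a combination of the $X(z)$, $z\in\cA_0$, with coefficients bounded by a small multiple of $\|S\|$.
\item There is a set $J$ of coordinates such that $z\mapsto(\ell(z),z_J)$ is a bijection $Z\to\R\times\R^J$ whose inverse has integer coefficients.
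\end{enumerate}
The objects $z^*,\cA_0,J$, and the points in (b) for $y\in Y_0$, are also computable in small time.
\end{lemma}

\begin{proof}
We first build a system of inequalities in integer variables, and then write its slacks in unary.

\medskip\noindent\emph{Step 1: tests.}
Let $q$ range over the first $h+4$ primes, whose product is at least $16m$. Consider a circuit that reads a number in $\{0,\dots,m\}$ and an assignment for $\varphi$. It checks that the number is in $Y_0$, or that it is $y_1$ and the assignment satisfies $\varphi$, and it computes the residues of the number. The usual translation of circuits gives a small 3-CNF formula $\Psi$ with distinguished variables $\xi_{q,r}$, $0\le r<q$. The restrictions of its satisfying assignments to these variables are exactly the patterns
\[
\xi_{q,r}=1\iff \tilde y\equiv r\pmod q,\qquad\text{for }\tilde y\in Y.
\]
For $\tilde y\in Y_0$ we can compute such an assignment.

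Introduce integer variables $d_0,\dots,d_h$, and put $y=\sum_j2^jd_j$. Regard each variable $\xi$ of $\Psi$ as an integer variable whose parity is its truth value. A \emph{test} is a triple $(c_1,c_2,c_3)$ of affine forms, of one of two kinds.
\begin{itemize}
\item Each clause of $\Psi$ gives a \emph{clause test}. Here $c_i=(1-\xi)/2$ if its $i$-th literal is $\xi$, and $c_i=\xi/2$ if that literal is $\neg\xi$.
\item Each $q$, $r$ and $1\le\lambda<q$ give a \emph{residue test}:
\[
c_1=c_2=\frac{\xi_{q,r}}2,\qquad c_3=\frac\lambda q\Big(\sum_j(2^j\bmod q)\,d_j-r\Big).
\]
\end{itemize}
Each test has $30$ further integer variables $\nu_{ij}$ of its own, and its \emph{cost} is the convex function $\sum_{i=1}^3\sum_{j=1}^{10}|c_i-\nu_{ij}|$. Write $v=(d,\xi,\nu)$. Call $v$ \emph{regular} if all $|d_j|\le7$, each clause test costs less than $15$, and each residue test costs at most $13$.

We claim that a regular integer point has $y\in Y$. A false clause costs at least $15$, so the parities satisfy $\Psi$ and indicate the residues of some $\tilde y\in Y$. Suppose that $y\not\equiv\tilde y\pmod q$, and take $r=\tilde y\bmod q$. For some $\lambda$, the distance from $c_3$ to the integers is $\lfloor q/2\rfloor/q\ge1/3$. That test costs at least $10(1+1/3)>13$, a contradiction. So $y\equiv\tilde y$ modulo all our primes. As $|y-\tilde y|<15m$, the claim follows.

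Given a number in $\{0,\dots,m\}$ and a $0/1$ assignment for $\Psi$ indicating its residues, define a \emph{canonical point} by letting $d$ be the binary digits of the number and $\nu_{ij}$ an integer nearest to $c_i$. At such a point, residue tests and true clauses cost at most $10$, and false clauses cost $15$. All canonical points have small entries. For $y\in Y$ let $v^y$ be a canonical point coming from a satisfying assignment. Let $v^*$ be any canonical point for the number $2$.

\medskip\noindent\emph{Step 2: a cone with apex $v^*$.}
Let $P$ be the polyhedron on which all $|d_j|\le7$ and all costs are at most $13$. It is given by a small number of inequalities $f\ge0$, where
\[
f=7\pm d_j\qquad\text{or}\qquad f=13-\sum_{i,j}\pm(c_i-\nu_{ij}).
\]
Each satisfies $|f(v^*)|\le28$. Add an integer variable $t$. The space $\{(v,t)\mid y=0\}$ has a basis of small integer vectors, which we call \emph{directions}:
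\begin{itemize}
\item add $2$ to $d_j$ and subtract $1$ from $d_{j+1}$, for $0\le j<h$;
\item add $2$ to one $\xi$;
\item add $1$ to one $\nu_{ij}$, or to $t$.
\end{itemize}
In the first two cases each $c_i$ changes by an integer. As part of the direction, we change the corresponding $\nu_{ij}$ by the same integer, so that all the differences $c_i-\nu_{ij}$ stay fixed.

Let $C\ge2$ be a small integer bounding the entries of the directions and of the differences of canonical points. Consider the affine forms
\begin{equation}\label{eq:forms}
t,\qquad Ct\pm(v_i-v_i^*),\qquad \mu_f\Big(f(v)-\Big(1-\frac t{120}\Big)f(v^*)\Big),
\end{equation}
for all coordinates $i$ and all $f$, where the small integer $\mu_f\ge2$ clears denominators. Suppose that they are all non-negative at an integer point with $t\le120$.
\begin{itemize}
\item If $t=0$, then $v=v^*$. So $y=2$ and all the forms vanish.
\item If $t>0$, put $\tau=t/120$. The last family of forms says that $v'=v^*+(v-v^*)/\tau$ is in $P$. By convexity $v=\tau v'+(1-\tau)v^*$ is regular, so $y\in Y$.
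\end{itemize}

For a form $F$ in \eqref{eq:forms}, let $g_F$ be the maximum of $2$ and of the absolute changes of $F$ along the directions. We can choose small integers $R_F$, with $R_F=120$ for $F=t$, such that
\begin{equation}\label{eq:deep}
2g_F\le F(v^y,116)\le R_F-2g_F\qquad\text{for all }y\in Y.
\end{equation}
For $F=t$ this is immediate. The forms $Ct\pm(v_i-v_i^*)$ have value at least $115C$ and changes at most $C$. Before multiplication by $\mu_f$, a digit form has value at least $6-28/30>4$ and changes at most $2$, while a test form has value at least $3-28/30>2$ and changes at most $1$. This proves the lower bound. For the upper bound, take $R_F$ large enough for all canonical points.

\medskip\noindent\emph{Step 3: unary encoding.}
Give each form $F$ a block of $R_F$ coordinates, and let $k=\sum_FR_F$. Let $Z$ be, for now, the \emph{affine} space of those $z\in\R^k$ whose block sums equal the values $F(v,t)$ at some real point $(v,t)$. This point is read off the \emph{defining blocks}, namely those of $t$ and of the forms $Ct+v_i-v_i^*$, and it is integral if $z$ is. Let $\ell(z)=y$, and let $U$ be the linear space parallel to the level sets of $\ell$. The two cases in Step 2 prove (a).

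To obtain $J$, delete one coordinate from the defining block of $d_0$ and one from each non-defining block. Then $z_J$ determines all the variables except $d_0$, the value $y$ determines $d_0$, and the block sums determine the deleted coordinates. All these formulas have integer coefficients and accept arbitrary $(y,z_J)$. This proves (e).

A \emph{move} is a vector in $U\cap\{0,\pm1\}^k$ with at most $g_F$ nonzero entries in each block $F$. For example, $e_a-e_b$ is a move when $a,b$ are in the same block. Let $\cB$ consist of the moves $e_a-e_b$ with $b$ the first coordinate of a block and $a$ another one, together with one move for each direction, whose block sums are the changes of the forms along that direction. This is a basis of $U$.

For (c), the block sums of $u\in U$ determine a vector $(v,t)$ with $y=0$, bounded by a small multiple of $\|u\|$. Its coefficient on the $j$-th digit direction is $\sum_{l\le j}2^{l-j-1}d_l$, which is at most $\|d\|$ in absolute value. The coefficients on the other directions, and then on the moves $e_a-e_b$, are read off by successive subtraction. Each of these stages loses a small factor.

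Let $u,u'$ be moves with disjoint supports, and let $y\in Y$. By \eqref{eq:deep} there is a boolean $z$ with block sums $F(v^y,116)$ that is $1$ wherever $u+u'$ is $-1$, and $0$ wherever $u+u'$ is $1$. Then $z$, $z+u$, $z+u'$ and $z+u+u'$ all lie in $Z_y$. Taking $u'=0$ proves (b). Moreover,
\begin{equation}\label{eq:par}
u\circ u'=X(z+u+u')-X(z+u)-X(z+u')+X(z).
\end{equation}
We call such a matrix $u\circ u'$ a \emph{disjoint product}.

\medskip\noindent\emph{Step 4: matrices with zero diagonal.}
For distinct $a,b,c$ in one block, put $\Theta_{a;b,c}=(e_a-e_b)\circ(e_a-e_c)$. Fix one such matrix $\Theta_a$ for each $a$. If $a,b,b',c$ are distinct, then
\[
\Theta_{a;b,c}-\Theta_{a;b',c}=(e_{b'}-e_b)\circ(e_a-e_c)
\]
is a disjoint product. So each $\Theta_{a;b,c}$ differs from $\Theta_a$ by at most two disjoint products.

Suppose that two moves $u,u'$ are both nonzero at $a$. Since $R_F\ge4g_F$, the block of $a$ has distinct coordinates $b,c$ outside both supports. The vectors $\tilde u=u-u_a(e_a-e_b)$ and $\tilde u'=u'-u'_a(e_a-e_c)$ are moves with a smaller common support, and
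\[
u\circ u'=\tilde u\circ\tilde u'+u'_a\,\tilde u\circ(e_a-e_c)+u_a\,(e_a-e_b)\circ\tilde u'+u_au'_a\Theta_{a;b,c}.
\]
The two middle products are disjoint. Iterating, we write $u\circ u'$ as $\sum_au_au'_a\Theta_a$ plus a signed sum of at most $4k+1$ disjoint products. Do this for all $u,u'\in\cB$. For each disjoint product that occurs, put into $\cA_0$ the four points of \eqref{eq:par}, with $y=0$.

Now expand $S\in\Sym(U)$ in the products of elements of $\cB$. By (c), the coefficients are bounded by a small multiple of $\|S\|$. After the rewriting, the coefficient of $\Theta_a$ is $S_{aa}/2$. If the diagonal is zero, only disjoint products remain, which proves (d).

Finally, choose $z^0\in Z_0$ and replace $z_a$ by $1-z_a$ wherever $z^0_a=1$. This switching preserves the boolean cube and sends $z^0$ to $0$, so $Z$ and $\ell$ become linear. It acts on $U$ by sign changes of coordinates, and \eqref{eq:par} holds for every parallelogram. Hence (a)--(e) are preserved.
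\end{proof}

\subsection{A face of $\cC(n)$}
Append $m$ coordinates $x$ to the encoding, and define
\begin{align*}
E&=\{(x,z)\in\R^m\times Z\mid\one^\top x=\ell(z)\},\\
E_0&=\{(x,0)\mid\one^\top x=0\},\qquad W=\{(x,z)\in E\mid x\in\R\one\}.
\end{align*}
Then $E=E_0\oplus W$. We identify $u\in U$ with $(0,u)\in W$, and a vector $x$ with $\one^\top x=0$ with $(x,0)\in E_0$.

Put $n=m+|J|$. By Lemma~\ref{lem:code}(e), the map $(x,z)\mapsto(x,z_J)$ identifies $E$ with $\R^n$. It thus identifies $\Sym(E)$ with the symmetric $n\times n$ matrices, and we use this identification from now on. A vector of $\{0,1\}^n$ corresponds to an integer vector of $E$. We call it \emph{admissible} if all its $m+k$ coordinates are boolean. Taking diagonals over all $m+k$ coordinates, let
\[
\cM=\{\Delta\in\Sym(E)\mid\diag(\Delta)\in E\},\qquad\cK=\cM\cap\Sym(W).
\]
The space $\cM$ has codimension at most $k$ in $\Sym(E)$, and contains $X(w)$ for every admissible $w$.

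\begin{lemma}\label{lem:face}
A decomposition in $\cC(n)$ of a matrix in $\cM$ uses only admissible vectors.
\end{lemma}
\begin{proof}
Let $\Delta=\sum_wp_wX(w)\in\cM$. The vectors $\diag(\Delta)$ and $\sum_wp_ww$ lie in $E$ and agree on the $n$ retained coordinates, so they are equal. Hence $\sum_wp_ww_a(w_a-1)=0$ for every coordinate $a$. Each $w_a$ is an integer, so each term is non-negative and must vanish.
\end{proof}

\begin{lemma}\label{lem:coarse}
One can compute in polynomial time a small set $\cA\subseteq W$ of admissible vectors whose generators span $\cK$. Every $\Delta\in\cK$ is a combination of them with coefficients bounded by a small multiple of $\|\Delta\|$.
\end{lemma}
\begin{proof}
Since $0,m\in Y_0$, Lemma~\ref{lem:code}(b) gives, for each $u\in\cB$, admissible vectors $\omega_u,\omega_u+u$ with $x=\one$, and $o_u,o_u+u$ with $x=0$. Let $\cA$ consist of these and of the vectors $(0,z)$, $z\in\cA_0$. Their generators lie in $\cK$. Let $\omega$ be one of the $\omega_u$, so that $W=\R\omega\oplus U$.

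Write $\Delta\in\cK$ as $\alpha X(\omega)+\omega\circ u'+S$ with $u'\in U$ and $S\in\Sym(U)$. Both $\alpha$ and $u'$ can be read off the first row of $\Delta$. Modulo $\Sym(U)$ we have $X(\omega_u+u)-X(\omega_u)\equiv\omega\circ u$. Subtracting $\alpha X(\omega)$ and a combination of these differences leaves a matrix in $\cM\cap\Sym(U)$, whose diagonal therefore lies in $U$. The matrix $X(o_u+u)-X(o_u)\in\Sym(U)$ has diagonal $u$, so a further subtraction makes the diagonal zero. Now apply Lemma~\ref{lem:code}(d). The bound on the coefficients follows from Lemma~\ref{lem:code}(c),(d).
\end{proof}

Let $\pi_{ij}=(e_i+e_j,z^*)$ for $i<j$. By Lemma~\ref{lem:code}(a), these are the only admissible vectors with two ones in $x$. In the rest of this subsection assume $1\in Y$. Fix $z^1\in Z_1$, and let $\sigma_i=(e_i,z^1)$.

Put $\bar e_i=e_i-\one/m\in E_0$ and $\Pi=\sum_iX(\bar e_i)$. Since $\sum_i\bar e_i=0$, modulo $\Sym(W)$ we have
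\begin{equation}\label{eq:sym}
\sum_iX((e_i,z))\equiv\Pi\quad(z\in Z_1),\qquad\sum_{i<j}X(\pi_{ij})\equiv(m-2)\Pi,
\end{equation}
\begin{equation}\label{eq:single}
X((e_i,z))-X(\sigma_i)\equiv\bar e_i\circ(z-z^1)\quad(z\in Z_1).
\end{equation}
In particular,
\begin{equation}\label{eq:trade}
T=\sum_{i<j}X(\pi_{ij})-(m-2)\sum_iX(\sigma_i)\in\cK.
\end{equation}
Let $V_0$ be the span of all the $X(\pi_{ij})$ and $X(\sigma_i)$.

\begin{lemma}\label{lem:direct}
If $1\in Y$, then $\Sym(E)=(V_0+\Sym(W))\oplus(E_0\circ U)$.
\end{lemma}
\begin{proof}
Consider the map taking a matrix in $\Sym(E)$ to its $m\times m$ block on the coordinates $x$. Its kernel is $E\circ U\subseteq\Sym(W)+E_0\circ U$, and it maps $V_0$ bijectively onto the symmetric $m\times m$ matrices. So the sum is all of $\Sym(E)$.

If $\Delta\in V_0$ lies in $\Sym(W)+E_0\circ U$, its block is a multiple of $\one\one^\top$, which is the block of $T$. Hence $\Delta$ is a multiple of $T$ and lies in $\Sym(W)$. Finally, $\Sym(W)\cap(E_0\circ U)=0$ because $E=E_0\oplus W$. So the sum is direct.
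\end{proof}

\subsection{Rank in $\cC(n)$}
We need a small family of sign vectors that separates pairs. Index the coordinates of $x$ by $i\in\{0,1\}^h$. Let $\cS$ consist of the vectors $s$ of the forms
\[
s_i=(-1)^{i_c}\qquad\text{and}\qquad s_i=(-1)^{i_c+i_ai_b}\quad(a,b,c\text{ distinct}).
\]
Flipping $i_c$ changes the sign of $s_i$, so $\cS\subseteq E_0$. The values $(s_i)_{s\in\cS}$ determine $i$.

For $i\ne j$, the products $(s_is_j)_{s\in\cS}$ determine the set $\{i,j\}$. Indeed, they give all $i_c+j_c$ and all $i_ai_b+j_aj_b$ modulo $2$. Choose $a$ with $i_a\ne j_a$, and name the two elements so that $i_a=1$. Then $i_b=i_ai_b+j_aj_b$ for every $b\ne a$, which recovers $i$, and hence $j$.

\begin{theorem}\label{thm:reduction}
In time polynomial in $|\varphi|+2^h$ one can compute an integer matrix $\Gamma$ in the interior of $\cC(n)$, with $n\ge2^h$, and a decomposition of it, such that:
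\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, then $\rk(\Gamma)\le n+(|\varphi|+h)^{c_0}$, where $c_0$ is an absolute constant;
\item if $\varphi$ is unsatisfiable, then $\rk(\Gamma)=N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Y_0=\{0,1,m\}$ and $y_1=m/2$. Let $Z'\subseteq Z_1$ consist of $z^1$ and of one pair $z,z+u$ for each $u\in\cB$. Define the set of admissible vectors
\[
\cE=\{\pi_{ij}\mid i<j\}\cup\{(e_i,z)\mid i\in\{0,1\}^h,\ z\in Z'\}\cup\cA.
\]
By \eqref{eq:single} and Lemma~\ref{lem:direct}, the generators of $\cE$ span $\Sym(E)$ modulo $\Sym(W)$. Their span lies in $\cM$ and contains $\cK=\cM\cap\Sym(W)$, so it equals $\cM$.

For an integer $M\ge0$ put
\begin{equation}\label{eq:long}
H_0=\sum_{w\in\cE}X(w)+M\sum_{w\in\cA}X(w).
\end{equation}
By \eqref{eq:sym} and Lemma~\ref{lem:coarse}, we can compute $M$ so that also
\begin{equation}\label{eq:short}
H_0=(m-2+|Z'|)\sum_iX(\sigma_i)+\sum_{w\in\cA}p_wX(w)\qquad\text{with all }p_w\ge1.
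\end{equation}
For $s\in\cS$ and $u\in\cB\cup\{0\}$ put
\[
H_{s,u}=(m-1)\big(X(s)+s\circ u\big)+X((\one,mz^1)).
\]
Here $(\one,mz^1)\in W$, and the diagonal of $H_{s,u}$ is $m(\one,mz^1)$. So $H_{s,u}\in\cM$.

Let $H_1,\dots,H_t$ list all the $X(\sigma_i)$, all the $X(w)$ with $w\in\cA$, and all the $H_{s,u}$. Let $H_{t+1},\dots,H_r$ be at most $k$ generators of $\cC(n)$ that span $\Sym(E)$ modulo $\cM$. They can be found among those of the vectors in $\{0,1\}^n$ with at most two ones. Take $\beta=4m+\max_j\|H_j\|$, define $B$ and $\theta$ as in Lemma~\ref{lem:perturb}, and let
\[
\Gamma=\sum_{j=0}^r\theta^jH_j.
\]
This matrix is computable in polynomial time. Multiplying it by $\theta^{-r}$ makes it integral and does not change its rank.

\medskip\noindent\emph{The promise.}
By Lemma~\ref{lem:perturb}(i), each of $H_1,\dots,H_t$ is a combination of the generators of $\cE$ with coefficients in $[-B,B]$, and Gaussian elimination finds it. Adding $\sum_{j=1}^t\theta^jH_j$ changes each weight in \eqref{eq:long} by less than $1$. We thus obtain a decomposition of $\Gamma$ with positive weights on all the generators of $\cE$ and on $H_{t+1},\dots,H_r$. These span $\Sym(E)$, so $\Gamma$ is in the interior of $\cC(n)$.

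\medskip\noindent\emph{The satisfiable case.}
Now $m/2\in Y$. For each $s$ and $u$ choose $z$ with $z,z+u\in Z_{m/2}$. The vectors
\[
w^+=\Big(\frac{\one+s}2,\ z+u\Big),\qquad w^-=\Big(\frac{\one-s}2,\ z\Big)
\]
are admissible. With $\bar w=(\one/2,z)\in W$, they are $\bar w+u+s/2$ and $\bar w-s/2$. Hence
\[
X(w^+)+X(w^-)=\tfrac12\big(X(s)+s\circ u\big)+X(\bar w+u)+X(\bar w).
\]
The satisfying assignment affects only the last two terms, which lie in $\Sym(W)$. It follows that
\[
H_{s,u}=2(m-1)\big(X(w^+)+X(w^-)\big)+\Delta_{s,u},
\]
where $\Delta_{s,u}$ is an integer matrix in $\cK$ with $\|\Delta_{s,u}\|\le\beta$. By Lemmas~\ref{lem:coarse} and~\ref{lem:perturb}(i), $\Delta_{s,u}$ is a combination of the generators of $\cA$ with coefficients in $[-B,B]$. In $\Gamma$, these corrections change each weight $p_w$ of \eqref{eq:short} by less than $1$. All the remaining $H_j$ with $j\ge1$ are generators. Therefore
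\[
\rk(\Gamma)\le m+|\cA|+2|\cS|(|\cB|+1)+k.
\]
Since $m\le n$ and the other terms are small, (i) follows.

\medskip\noindent\emph{The unsatisfiable case.}
Take a shortest decomposition of $\Gamma$, with support $D$. By Lemma~\ref{lem:perturb}(ii), the truncation $\Gamma_t\in\cM$ has a decomposition with support $D_t\subseteq D$, and the span $V$ of its generators contains $H_1,\dots,H_t$. So $V$ contains $\cK$, all the $X(\sigma_i)$ and all the $H_{s,u}$. By Lemma~\ref{lem:face}, the vectors in $D_t$ are admissible, and $V\subseteq\cM$. As $Y=\{0,1,m\}$, each of them lies in $W$, is some $\pi_{ij}$, or has the form $(e_i,z)$. We claim that $V=\cM$.

First we show that $V_0\subseteq V$. Suppose that two different vectors $\pi_{ij}$ and $\pi_{i'j'}$ are both missing from $D_t$. Then every generator of $D_t$, and hence every matrix in $V$, has equal entries in positions $(i,j)$ and $(i',j')$. But the $(i,j)$ entry of $H_{s,0}$ is $(m-1)s_is_j+1$, and $\cS$ separates pairs. So at most one $\pi_{ij}$ is missing. Its generator still lies in $V$, by \eqref{eq:trade}.

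Next, let $U_i\subseteq U$ be the span of the differences $z-z^1$ with $(e_i,z)\in D_t$, and let $V_1=\sum_i\bar e_i\circ U_i\subseteq E_0\circ U$. By \eqref{eq:single},
\begin{equation}\label{eq:V}
V+\Sym(W)=V_0+\Sym(W)+V_1.
\end{equation}
We show that $V_1=E_0\circ U$. For $s\in\cS$ and $u\in\cB$, the matrix $s\circ u=(H_{s,u}-H_{s,0})/(m-1)$ lies in $V$ and in $E_0\circ U$. By \eqref{eq:V} and Lemma~\ref{lem:direct} it lies in $V_1$, say $s\circ u=\sum_i\bar e_i\circ u^i$ with $u^i\in U_i$. As $s=\sum_is_i\bar e_i$, this means
\[
\sum_i\bar e_i\,(s_iu-u^i)^\top=0.
\]
Up to scaling, the only linear relation among the $\bar e_i$ is $\sum_i\bar e_i=0$. So $s_iu-u^i$ does not depend on $i$. Call this vector $L_su$, and extend $L_s$ from $\cB$ to a linear map $U\to U$. Then
\[
L_su-s_iu\in U_i\qquad\text{for all }u\in U\text{ and all }i.
\]
Thus $L_s$ preserves $U_i$ and acts on $U/U_i$ as multiplication by $s_i$.

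Fix $j$, and let $Q=\prod_{s\in\cS}\frac12(\mathrm{id}+s_jL_s)$, in any order. Since $\cS$ separates points, $Q$ acts as the identity on $U/U_j$ and as zero on $U/U_i$ for $i\ne j$. So for every $u\in U$ we have $u-Qu\in U_j$ and $Qu\in U_i$ for $i\neq j$, whence
\[
\bar e_j\circ u=\bar e_j\circ(u-Qu)-\sum_{i\ne j}\bar e_i\circ Qu\in V_1.
\]
This proves $V_1=E_0\circ U$.

By \eqref{eq:V} and Lemma~\ref{lem:direct}, $V+\Sym(W)=\Sym(E)$. Together with $\cK\subseteq V\subseteq\cM$, this gives $V=\cM$, as claimed. By Lemma~\ref{lem:perturb}(ii), the span of the generators of $D$ also contains $H_{t+1},\dots,H_r$. It is therefore all of $\Sym(E)$, and $|D|=N$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Reduce from \textsc{3sat} by Thm.~\ref{thm:reduction}, using the least $h\ge3$ with $(|\varphi|+h)^{c_0}\le2^{\varepsilon h}$. For fixed $\varepsilon$, the number $2^h$ is polynomial in $|\varphi|$.
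\end{proof}

\subsection{Hardness corollaries}

\subsubsection{The approximation threshold}
An $\alpha$-approximation of the rank is a number between $\rk(\Gamma)$ and $\alpha\,\rk(\Gamma)$.

\begin{corollary}\label{cor:approx}
The rank in $\cC(n)$ has a polynomial-time $(n+1)/2$-approximation. For each fixed $0<\varepsilon<1$, the following tasks are \textbf{NP}-hard, even given a decomposition of $\Gamma$:
\begin{enumerate}[(i)]
\item approximating $\rk(\Gamma)$ within the factor $n/2-n^\varepsilon$;
\item finding a decomposition with at most $N-1$ terms, under the promise that $\rk(\Gamma)\le n+n^\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
The algorithm returns the upper bound in Prop.~\ref{prop:easy}. Either task would distinguish the two cases of Thm.~\ref{thm:main}. For (i), this is because $(n/2-n^\varepsilon)(n+n^\varepsilon)<N$.
\end{proof}

Taking $h=3+\lceil\sqrt{|\varphi|}\rceil$ in Thm.~\ref{thm:reduction} narrows the interval further. Unless \textsc{3sat} can be solved in time $2^{O(\sqrt{|\varphi|})}$, no polynomial-time algorithm achieves the factor $n/2-(\log_2n)^{c_1}$, where $c_1$ is an absolute constant.

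\subsubsection{The correlation polytope and cut polyhedra}
The rank in a polytope is the least number of vertices in a convex combination. Let $\mathsf{CUT}(n+1)$ be the convex hull of the $X(y)$, $y\in\{\pm1\}^{n+1}$. The covariance map is an affine isomorphism between $\mathsf{COR}(n)$ and $\mathsf{CUT}(n+1)$. It also gives a linear isomorphism between $\cC(n)$ and the cone generated by the cut semimetrics on $n+1$ points \cite{desimone,dl}.

\begin{corollary}
Fix $\varepsilon>0$. In $\mathsf{COR}(n)$ and in $\mathsf{CUT}(n+1)$, it is \textbf{NP}-hard to distinguish rank at most $n+n^\varepsilon+1$ from the maximum rank $N+1$. In the cone of cut semimetrics on $n+1$ points, it is \textbf{NP}-hard to distinguish rank at most $n+n^\varepsilon$ from the maximum rank $N$.
\end{corollary}
\begin{proof}
Let $\Gamma'=\Gamma/(1+\operatorname{tr}\Gamma)$. In any decomposition of $\Gamma'$, the nonzero generators have total weight at most $\operatorname{tr}\Gamma'<1$. So the zero vertex is both necessary and sufficient to complete it to a convex combination, and $\Gamma'$ has rank $\rk(\Gamma)+1$ in $\mathsf{COR}(n)$. Now apply Thm.~\ref{thm:main} and the two isomorphisms.
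\end{proof}

In \cite{source} the cut cone is instead defined as the conic hull of the $X(y)$. A unit diagonal forces the weights to sum to $1$, so that cone inherits the gap of $\mathsf{CUT}(n+1)$.

\section{Related results}\label{s:related}
The entries in Thm.~\ref{thm:main} have polynomially many bits. The approximation threshold does not depend on such large numbers.

\begin{theorem}\label{thm:strong}
Fix $0<\varepsilon<1$. Given $\Gamma\in\cC(n)$ with integer entries bounded by a polynomial in $n$, and a decomposition of $\Gamma$, it is \textbf{NP}-hard to distinguish $\rk(\Gamma)\le n$ from $\rk(\Gamma)>n^2/2-n^{1+\varepsilon}$. Hence the task in Cor.~\ref{cor:approx}(i) is strongly \textbf{NP}-hard.
\end{theorem}
\begin{proof}
Take $Y_0=\{0,m\}$ and $y_1=1$. Let $\kappa$ be a small integer that bounds $k$, $|\cA|$ and the small multiple in Lemma~\ref{lem:coarse}. Choose $m$ polynomial in $|\varphi|$ with $\kappa+1\le m^\varepsilon$, and put
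\[
\Gamma=\sum_{i<j}X(\pi_{ij})+\kappa m^2\sum_{w\in\cA}X(w)\in\cM.
\]
Pad this matrix with zero rows and columns from order $m+|J|$ to order $n=m+\kappa$. This does not change its rank, and its entries are polynomially bounded.

Suppose that $\varphi$ is satisfiable. Then $1\in Y$, and \eqref{eq:trade} lets us replace the first sum by $(m-2)\sum_iX(\sigma_i)+T$. Since $\|T\|\le m^2$, Lemma~\ref{lem:coarse} shows that $T$ can be absorbed in the second sum, leaving non-negative weights. So $\rk(\Gamma)\le m+|\cA|\le n$.

Suppose that $\varphi$ is unsatisfiable. By Lemma~\ref{lem:face}, every vector in a decomposition has $x=0$, has $x=\one$, or is some $\pi_{ij}$. Let $\mu$ be the total weight of those with $x=\one$. The entries $\Gamma_{ij}$ at distinct coordinates $i,j$ of $x$ are all equal, so all the $\pi_{ij}$ have the same weight $\lambda=\Gamma_{ij}-\mu$. Then $(m-2)\lambda=\Gamma_{ii}-\Gamma_{ij}=m-2$, so $\lambda=1$. Therefore
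\[
\rk(\Gamma)\ge\binom{n-\kappa}2>\frac{n^2}2-(\kappa+1)n\ge\frac{n^2}2-n^{1+\varepsilon}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{s:concl}
Unless $\mathbf{P}=\mathbf{NP}$, no polynomial-time algorithm can always save one term on Carath\'eodory's bound in the correlation cone, even when $n+n^\varepsilon$ terms suffice. Under the same assumption, the best approximation factor for the rank is $n/2$ up to an additive $n^\varepsilon$. We do not know whether $n+n^\varepsilon$ can be replaced by $n$ in Thm.~\ref{thm:main}, which would make the factor $(n+1)/2$ exactly optimal. Nor do we know whether the value $N$ in that theorem can be reached with polynomially bounded entries.

\begin{thebibliography}{99}
\bibitem{amaldi} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 209:237--260, 1998.
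\bibitem{bsu} I.~Bomze, W.~Schachinger, and R.~Ullrich. From seven to eleven: completely positive matrices with high cp-rank. \emph{Linear Algebra and its Applications}, 459:208--221, 2014.
\bibitem{source} A.~Caprara, F.~Furini, C.~Gentile, L.~Liberti, and A.~Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.
\bibitem{charnes} A.~Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica}, 20:160--170, 1952.
\bibitem{cooley} M.~Cooley, C.~Greene, D.~Issac, M.~Pividori, and B.~Sullivan. Parameterized algorithms for identifying gene co-expression modules via weighted clique decomposition. In \emph{Proc.\ SIAM ACDA}, 2021.
\bibitem{desimone} C.~De Simone. The cut polytope and the Boolean quadric polytope. \emph{Discrete Mathematics}, 79:71--75, 1990.
\bibitem{dl} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
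\bibitem{grt} V.~Guruswami, X.~Ren, and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
\bibitem{isw} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: securing hardware against probing attacks. In \emph{Proc.\ CRYPTO}, 2003.
\bibitem{jain} S.~Jain, Y.~Mizutani, and B.~Sullivan. Faster decomposition of weighted graphs into cliques using Fisher's inequality. arXiv:2206.07286, 2022.
\bibitem{kaski} P.~Kaski, H.~Mannila, and C.~K.~Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.
\bibitem{pitowsky} I.~Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming}, 50:395--414, 1991.
\end{thebibliography}

\end{document}
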